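# Identification and Tests for the Lifetime Law of a Count Series with Arbitrary Exogenous Innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An INAR(1) series counts individuals who arrive in i.i.d. batches and stay for geometric times. We drop both assumptions and ask whether the counts still determine the law of the lifetime $D$. The arrivals may have any joint law, provided that they are independent of the i.i.d. lifetimes. For a nonzero series that visits zero with positive frequency, we prove that at most two lifetime laws with $1/2<P(D>1)<1$ are compatible with the law of the series. If there are two, one is the one-step residual law of the other, and every such pair with finite means does occur. The constant $1/2$ cannot be lowered: below it, one series can be compatible with a family of lifetime laws of any prescribed finite dimension. We also construct a test, based on the probability generating function, whose level is guaranteed for every sample size and every exogenous arrival sequence. For stationary ergodic series we derive its consistency properties and, under a nondegeneracy condition, a local root-$T$ rate for the associated confidence region.

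*AMS Subject Classification:* 62M10, 62G10, 60K25

## 1. Introduction

The integer autoregression INAR(1) of McKenzie [1] and Al-Osh and Alzaid [2] combines two hypotheses. Individuals stay for geometric times, and the numbers of newcomers, called innovations, are i.i.d. Hudecová, Hušková and Meintanis [3] test this model, with a parametric innovation law, through an identity for the marginal probability generating function (PGF).

Such a test does not separate the two hypotheses. In [3] it rejects a series of disability claims that had earlier been modelled with seasonality, and the rejection does not show whether the durations or the arrivals are at fault. Conversely, i.i.d. Poisson arrivals give a Poisson marginal law for every lifetime law with finite mean, so the identity then holds whatever the durations are.

This raises a basic question: can the counts tell how long individuals stay when nothing is known about how they arrive? In a real-valued autoregression with unrestricted errors the coefficient is not identified at all. For counts, too, some restriction is needed, since any series is explained by lifetimes equal to one.

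The earlier work known to us restricts the arrivals or observes more than the counts. Drost et al. [4] and Faymonville et al. [5] leave the innovation law of an INAR model unspecified, but keep the innovations i.i.d. Weiß [6] studies a parametric form of dependence. In the language of queues, our problem is to recover the service law of an infinite-server system from its queue length. Pickands and Stine [7], Bingham and Pitts [8] and Goldenshluger [9] do this for homogeneous Poisson input, and Sauri and Veraart [10] for trawl processes, using the autocovariance function. Goldenshluger and Koops [11] treat nonstationary Poisson input. Brown [12] and Schweer and Wichelhaus [13] observe arrivals and departures separately.

We show that the law of the arrivals can be left completely free. Suppose that they are independent of the lifetimes, and that the series is nonzero but visits zero with positive frequency. Consider the lifetime laws under which more than half, but not all, of the individuals are counted at least twice. Within this class the whole law is determined, up to one explicit two-fold ambiguity (Theorem 4.1). The fraction one half is sharp for this nonparametric statement (Theorem 4.3).

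The starting point is the negative zero of the Bernoulli PGF. Negative arguments in generating functions go back at least to Good and Toulmin [14]. A transition at $1/2$ is also known for inverting a binomial thinning with given probability; see Polyanskiy and Wu [15]. Identification through thinning, with independent noise variables, is studied by Gao et al. [16]. The new step here is a propagation argument. If two lifetime laws explain the same series, each passes its zeros to the other one period later. The zeros then persist and accumulate, until they keep the series away from the state zero.

Section 2 defines the model and the test statistic, and Section 3 deals with computation. Section 4 contains the identification theorems and Section 5 the properties of the test. The main proofs are in the Appendix.

## 2. Model and test statistic

### 2.1. The model

Let $F$ be the law of a lifetime $D$ with values in $\{1,2,\dots,\infty\}$. Put
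$$\bar F(k)=P(D>k),\qquad p=\bar F(1),\qquad q=1-p .$$
Primes denote the same quantities for a second law $F'$. We consider finite counts
$$Y_t=\sum_{s\le t}\sum_{i=1}^{\varepsilon_s}\mathbf 1\{D_{s,i}>t-s\},\tag{1}$$
where the $D_{s,i}$ are i.i.d. with law $F$ and independent of the whole sequence $\{\varepsilon_s\}$ of nonnegative integers.

Nothing else is assumed about $\{\varepsilon_s\}$. It may be deterministic, seasonal, self-exciting or heavy-tailed. It may not react to the lifetimes, and this is what we mean by *exogenous*. The geometric law $\bar F(k)=p^k$ gives the INAR(1) recursion.

We say that a series $\{Y_t\}_{t\ge1}$ **admits** $F$ if it has the law of (1) for some arrival sequence with $\varepsilon_s=0$ for $s\le0$.

The empty start is no real restriction, because of the following *restart property*. Let $E$ be an event of positive probability, determined by $\{Y_r\}_{r\le s+1}$, on which $Y_s=0$. Then, given $E$, the series $Y_{s+1},Y_{s+2},\dots$ admits $F$. Indeed, on $E$ all earlier individuals have left and $Y_{s+1}=\varepsilon_{s+1}$. So $E$ does not involve the lifetimes of those who arrive after time $s$.

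Our main class of laws is
$$\mathcal L=\{F:\ 1/2<p<1\},$$
with the topology of pointwise convergence of $\bar F$. The **residual law** $RF$ is the law of $D-1$ given $D>1$. Its hazard sequence is that of $F$ with the first term deleted. In particular $RF=F$ when $F$ is geometric.

### 2.2. The statistic

Fix a horizon $n$, let $u=(u_1,\dots,u_n)$, and set $u_t=1$ for $t>n$. Define the polynomials
$$A_t=\mathbb E\prod_{j=0}^{D-2}u_{t+j},\qquad a_t=u_tA_{t+1},\tag{2}$$
where an empty product is $1$. Thus $a_t$ is the PGF of the contribution of one individual arriving at time $t$. For an empty start,
$$\Phi(u):=\mathbb E\prod_{t=1}^n u_t^{Y_t}=\mathbb E\prod_{t=1}^n a_t^{\varepsilon_t}.\tag{3}$$
We write $u^y=\prod u_t^{y_t}$ and $a^e=\prod a_t^{e_t}$ for $y,e\in\mathbb N_0^n$.

Given data $Y_1,\dots,Y_T$, the empirical generating function of the blocks that follow a zero is
$$\widehat g_{T,n}(u)=\frac1T\sum_{s=1}^{T-n}\mathbf 1\{Y_s=0\}\,u_1^{Y_{s+1}}\cdots u_n^{Y_{s+n}} .$$
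We compare it with the functions allowed by (3):
$$d_{T,n}(F)=\inf_{\mu}\Big\|\widehat g_{T,n}-\sum_e\mu(e)a^e\Big\|,\qquad S_T(F)=T\sum_{n\ge1}2^{-n}d_{T,n}(F)^2 .\tag{4}$$
Here $\mu$ ranges over nonnegative arrays with finite support. The norm is the $L^2$ norm for the uniform distribution on $|u_1|=\dots=|u_n|=1$. It equals the $\ell^2$ norm of the coefficients.

For a compact set $\mathcal K\subset\mathcal L$, the null hypothesis is

$\mathcal H_0$: the series follows (1) for some $F\in\mathcal K$ and some arrival sequence.

We reject at level $\alpha$ when $\min_{F\in\mathcal K}S_T(F)>2/\alpha$. If $\mathcal K$ consists of geometric laws, this tests the thinning part of the INAR(1) model on its own.

## 3. Computations

Write $a^e=\sum_yK_F(e,y)u^y$, so that $K_F(e,\cdot)$ is the law of the counts given the arrivals $e$. With the coordinatewise order,
$$K_F(e,y)=0\ \text{ unless } e\le y,\qquad K_F(e,e)=q^{e_1+\dots+e_{n-1}} .\tag{5}$$
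Hence, if $q>0$, every formal series $\sum\nu(y)u^y$ has a unique expansion $\sum\mu(e)a^e$, found by forward substitution. Each $\mu(e)$ is a continuous function of $F$ and of the finitely many $\nu(y)$ with $y\le e$.

**Lemma 3.1.** *Let $q>0$. A series admits $F$ if and only if, for every $n$, the expansion of its PGF $\Phi$ in the $a^e$ has nonnegative coefficients. These coefficients then form the law of $(\varepsilon_1,\dots,\varepsilon_n)$.*

*Proof.* Necessity and the last statement follow from (3) and uniqueness of the expansion. Conversely, nonnegative coefficients sum to one, because each $K_F(e,\cdot)$ is a probability law. Summing them over $e_n$ gives an expansion for the horizon $n-1$. By uniqueness the laws for different $n$ are consistent, and Kolmogorov's theorem provides the arrival sequence. ∎

In (4) one needs only those $e$ that lie below some observed block. Any other $a^e$ adds nonnegative mass to monomials absent from $\widehat g_{T,n}$, which increases the distance. Thus $d_{T,n}(F)$ is the value of a finite nonnegative least squares problem. Its columns are linearly independent by (5), so the infimum is attained and is continuous in $F\in\mathcal L$. The terms with $n\ge T$ vanish.

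## 4. Identification

For a series $\{Y_t\}_{t\ge1}$ we use only the following assumption.

**(A.1)** With positive probability, the path is not identically zero and
$$\limsup_{T\to\infty}T^{-1}\#\{t\le T:Y_t=0\}>0 .$$

No stationarity, mixing or moment condition is involved. For example, (A.1) holds whenever the path is nonzero but eventually stays at zero.

**Theorem 4.1.**

*(i) A series satisfying (A.1) admits at most two laws in $\mathcal L$. If it admits two, then one of them is the residual law of the other.*

*(ii) Conversely, if $F'\in\mathcal L$ has finite mean and $F=RF'$, then some series satisfying (A.1) admits both $F$ and $F'$.*

The proof is given in the Appendix. The theorem says that two distinct laws in $\mathcal L$ with finite means can be confused, by a series satisfying (A.1), exactly when one hazard sequence is the other with its first term deleted.

For stationary series we assume the following.

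**(A.2)** $\{Y_t\}_{t\in\mathbb Z}$ is stationary and ergodic, and $0<P(Y_0=0)<1$.

Let $Y^+$ denote the series $Y_1,Y_2,\dots$ conditioned on $Y_0=0$. Under (A.2) it satisfies (A.1), by the ergodic theorem.

**Corollary 4.2.** *Let $\{Y_t\}$ satisfy (A.2) and follow (1) with $F\in\mathcal L$.*

*(i) Besides $F$, the series $Y^+$ admits at most one law $F'\in\mathcal L$, and then $F=RF'$ or $F'=RF$. Hence $\{Y_t\}$ has a representation (1) for at most these two laws in $\mathcal L$.*

*(ii) For a given lifetime law in $\mathcal L$, at most one stationary ergodic arrival law produces the law of $\{Y_t\}$.*

*(iii) Suppose that each $\varepsilon_t$ is mixed Poisson given the earlier innovations. Then $F$ is the only law in $\mathcal L$ admitted by $Y^+$.*

Part (iii) covers i.i.d. Poisson or negative binomial innovations, Poisson innovations in a random environment, and Poisson INGARCH innovations. The competing explanations in (iii) may still have arbitrary arrivals.

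Below one half the conclusion of Theorem 4.1 fails, and it fails next to every geometric law.

**Theorem 4.3.** *Let $0<p<1/2$ and let $m\ge1$ be an integer. There exist $\delta>0$ and a series satisfying (A.1) which admits every law $F'$ such that*
$$|\bar F'(k)-p^k|\le\delta\quad(1\le k\le m),\qquad \bar F'(k)=p^k\quad(k>m).$$

**Remark 4.4.** Theorem 4.3 shows that $1/2$ cannot be replaced by a smaller number in the definition of $\mathcal L$. It makes no claim about the threshold within a given parametric family. The boundary cases $p=1/2$ and $p=1$, and series that do not satisfy (A.1), are not settled here.

## 5. Properties of the test

We begin with the level, which needs no asymptotics.

**Theorem 5.1.** *Under model (1) with $F\in\mathcal L$, we have $\mathbb E\,S_T(F)\le2$ for every $T$ and every arrival sequence. Hence the test of $\mathcal H_0$ has level at most $\alpha$. If $F\in\mathcal K$, the region*
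$$\mathcal C_T=\{F'\in\mathcal K:\ S_T(F')\le2/\alpha\}$$
*contains $F$ with probability at least $1-\alpha$.*

Let $\widehat F_T$ be a minimizer of $S_T$ over $\mathcal K$.

**Theorem 5.2.** *Let $\mathcal K\subset\mathcal L$ be compact and let $\{Y_t\}$ be any count series satisfying (A.2). If $Y^+$ admits no law in $\mathcal K$, then*
$$\liminf_{T\to\infty}T^{-1}\min_{\mathcal K}S_T>0\quad\text{a.s.}\tag{6}$$
*This has the following consequences.*

*(i) Suppose that the series follows (1) with $F\in\mathcal K$. Then, almost surely, $\widehat F_T$ and $\mathcal C_T$ eventually lie in any given neighbourhood of the set of at most two laws in Corollary 4.2(i).*

*(ii) Suppose that $\mathcal K$ consists of geometric laws. Then (6) holds if the series follows (1) with $F\in\mathcal L$ and $RF$ is not geometric, whatever the arrivals are. Under the condition of Corollary 4.2(iii), it holds for every nongeometric $F\in\mathcal L$.*

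*(iii) Relation (6) holds if $Y_t$ is mixed Poisson given its own past, as in Poisson or negative binomial INARCH and INGARCH models.*

For the rate of convergence we add a nondegeneracy condition.

**(A.3)** For some $x\ge1$, $\ \mathbb E\big[(-q/p)^{\varepsilon_2};\ Y_0=0,\ \varepsilon_1=x\big]\ne0$.

**Theorem 5.3.** *Let the series follow (1) with $F\in\mathcal L$, and assume (A.2) and (A.3). For each $k\ge1$ there are a neighbourhood $V$ of $F$ and a constant $C$ such that, almost surely for all large $T$,*
$$|\bar F'(k)-\bar F(k)|\le \frac{C}{\sqrt T}\Big(\sqrt{S_T(F)}+\sqrt{S_T(F')}\Big)\qquad\text{for all }F'\in V .$$
*In particular, $|\bar F'(k)-\bar F(k)|=O_P(T^{-1/2})$ uniformly over $F'\in\mathcal C_T\cap V$.*

Under the conditions of Corollary 4.2(iii), (A.3) is automatic. If also $F\in\mathcal K$, the three theorems show that $\widehat F_T$ estimates each $\bar F(k)$ at the rate $T^{-1/2}$. No mixing rate for the arrivals is required.

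**Remark 5.4.** The critical value comes from Markov's inequality and is conservative. The statistic uses only blocks that follow a zero, so it is meant for series of low counts. We have not studied its finite-sample power numerically.

## Appendix. Proofs

Let $\mathbb D$ be the open unit disc.

### A.1. Propagation of zeros

Splitting (2) according to whether $D=1$, we obtain
$$A_t=q+u_tB_{t+1},\qquad B_{t+1}=p\,A^{RF}_{t+1},\tag{7}$$
where $A^{RF}$ is formed from the law $RF$, and $B_{t+1}=0$ if $p=0$. The polynomial $B_{t+1}$ depends only on $u_{t+1},\dots,u_n$, and it equals $p$ when these are all $1$.

**Lemma A.1.** *Let $F$ and $\widetilde F$ be lifetime laws with $q>0$, whose survival functions differ at some $k\le n-t+1$. Then the polynomial $q\widetilde B_{t+1}-\widetilde qB_{t+1}$ is not identically zero.*

*Proof.* Otherwise evaluation at $(1,\dots,1)$ gives $q=\widetilde q$. Then $B_{t+1}=\widetilde B_{t+1}$, and so $A_t=\widetilde A_t$. But the coefficients of $A_t$ determine $\bar F(1),\dots,\bar F(n-t+1)$. ∎

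We shall work with finitely many laws in $\mathcal L$. For a given horizon $n$, choose $I=(1-\eta,1)$ with $\eta>0$ so small that $(1-\eta)^np>1/2$ for each of these laws. For $v=(u_{t+1},\dots,u_n)\in I^{n-t}$ we then have $B_{t+1}(v)>1/2$. Therefore the zero
$$\zeta_t(v)=-q/B_{t+1}(v)$$
of the map $u_t\mapsto A_t$ lies in $(-1,0)$.

Fix an integer $x\ge1$. We say that $\mathbf P_t(F)$ holds if, for all $u_1,\dots,u_{t-1}\in\mathbb D$ and all $v\in I^{n-t}$, the function $u_t\mapsto\Phi(u)$ vanishes to order at least $x$ at $\zeta_t(v)$. By continuity it is enough to check this for a dense set of $v$.

Taking Taylor coefficients in $u_1,\dots,u_{t-1}$ shows that $\mathbf P_t(F)$ implies the same vanishing for each of the functions
$$\Phi_y(u_t,v)=\mathbb E\Big[\prod_{r=t}^nu_r^{Y_r};\ (Y_1,\dots,Y_{t-1})=y\Big].$$

The next lemma is the central step.

**Lemma A.2.** *Let $F,F'\in\mathcal L$, and suppose that the series admits $F$. Let $t\ge2$, and suppose that the survival function of $F$ differs from that of $F'$, and also from that of $RF'$, somewhere on $\{1,\dots,n-t\}$. Then $\mathbf P_t(F')$ implies $\mathbf P_{t+1}(F)$.*

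*Proof. Step 1: the zero survives conditioning on the unobserved arrivals.* Use the representation with lifetime law $F$. For $e\in\mathbb N_0^{t-1}$ put
$$G_e(z_t,\dots,z_n)=\mathbb E\Big[\prod_{r=t}^nz_r^{\varepsilon_r};\ (\varepsilon_1,\dots,\varepsilon_{t-1})=e\Big].$$
By (3),
$$\Phi(u)=\sum_ea_1^{e_1}\cdots a_{t-1}^{e_{t-1}}\,G_e(a_t,\dots,a_n),\tag{8}$$
and the series converges uniformly on the closed polydisc. The polynomials $a_t,\dots,a_n$ do not involve $u_1,\dots,u_{t-1}$. Comparing coefficients in these variables, as in (5), gives
$$\Phi_y=q^{y_1+\dots+y_{t-2}}A_t^{y_{t-1}}G_y+\sum_{e\le y,\ e\ne y}\kappa_{e,y}\,G_e ,$$
where the $\kappa_{e,y}$ are polynomials in $(u_t,v)$.

By Lemma A.1, $\zeta_t(v)\neq\zeta'_t(v)$ for a dense set of $v\in I^{n-t}$. For such $v$, the factor $A_t$ is nonzero at $u_t=\zeta_t'(v)$. Induction on $y_1+\dots+y_{t-1}$ now shows that every $G_e(a_t,\dots,a_n)$ vanishes to order at least $x$ at $u_t=\zeta'_t(v)$.

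Here $u_t$ enters only through $a_t=u_tA_{t+1}$, and $A_{t+1}(v)>0$. Writing $\partial$ for the derivative in the first argument, we get
$$(\partial^jG_e)\Big(-\frac{q'A_{t+1}}{B'_{t+1}},\,a_{t+1},\dots,a_n\Big)=0,\qquad 0\le j<x .\tag{9}$$
By continuity, (9) holds for all $v\in I^{n-t}$.

*Step 2: analytic continuation in the next variable.* Write $v=(\xi,w)$ with $\xi=u_{t+1}$, and let tildes refer to the law $RF'$. By Lemma A.1 at time $t+1$,
$$q\widetilde B_{t+2}(w)-\widetilde qB_{t+2}(w)\ne0$$
for a dense set of $w\in I^{n-t-1}$. Fix such a $w$. By (7), the first argument in (9) is
$$\beta(\xi)=-\frac{q'}{p'}\cdot\frac{q+\xi B_{t+2}}{\widetilde q+\xi\widetilde B_{t+2}} .$$
This is a nonconstant Möbius map, and it vanishes at $\zeta:=\zeta_{t+1}(w)\in\mathbb D$.

The set
$$\Omega=\{\xi\in\mathbb D:\ |\beta(\xi)|<1\}$$
is the intersection of two open discs of the Riemann sphere, and is therefore connected. It contains $\zeta$. It also contains $I$, where $|\beta|\le2q'<1$.

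The function
$$\Gamma_e(z,\xi)=G_e(z,\ \xi A_{t+2},\ a_{t+2},\dots,a_n)$$
is holomorphic on $\mathbb D^2$. For $j<x$, the map $\xi\mapsto(\partial^j\Gamma_e)(\beta(\xi),\xi)$ is holomorphic on $\Omega$ and vanishes on $I$ by (9). Hence it vanishes on all of $\Omega$, and in particular near $\zeta$.

*Step 3: the new zero.* Taylor's formula in $z$ around $\beta(\xi)$ now gives
$$\Gamma_e(z,\xi)=O\big(|z-\beta(\xi)|^x\big)\qquad\text{near }(z,\xi)=(0,\zeta).$$
Fix $u_t\in\mathbb D$ and substitute $z=a_t=u_t(q+\xi B_{t+2})$. Both $z$ and $\beta(\xi)$ are $O(|\xi-\zeta|)$. Thus every term of (8) vanishes to order at least $x$ at $u_{t+1}=\zeta$. By uniform convergence, so does $\Phi$. This holds for a dense set of $w$, which proves $\mathbf P_{t+1}(F)$. ∎

Call a finite set $\mathcal F\subset\mathcal L$ with at least two elements **linked** if for each $F\in\mathcal F$ there is $F'\in\mathcal F$ with $F\notin\{F',RF'\}$. Divisibility below refers to holomorphic functions on $\mathbb D$.

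**Lemma A.3.** *Suppose that $Y_1=x\ge1$ almost surely and that the series admits two distinct laws $F,F'\in\mathcal L$. Then the PGF of $Y_2$ is divisible by*
$$(q+pz)^x(q'+p'z)^x .\tag{10}$$
*Suppose further that $F$ and $F'$ belong to a linked set, all of whose members are admitted. Then, for every $t\ge2$, (10) divides the conditional PGF of $Y_t$ given any values of $Y_1,\dots,Y_{t-1}$ that have positive probability.*

*Proof.* Choose $k_0$ such that any two distinct laws, among those considered and their residual laws, have survival functions that differ on $\{1,\dots,k_0\}$. Given $t$, take $n=t+k_0$.

In each representation $\varepsilon_1=x$, so $\Phi$ has the factor $A_2^x$. Thus $\mathbf P_2$ holds for each admitted law. For a linked set, Lemma A.2 and induction give $\mathbf P_3,\dots,\mathbf P_t$ for all its members.

Now let $v\to(1,\dots,1)$ through points with $\zeta_t(v)\ne\zeta'_t(v)$, which is possible by Lemma A.1. The function $\Phi_y(\cdot,v)$ has zeros of order at least $x$ at these two distinct points, and they tend to $-q/p$ and $-q'/p'$. It converges uniformly to $\mathbb E[z^{Y_t};(Y_1,\dots,Y_{t-1})=y]$. Hurwitz's theorem gives the divisibility by (10), also when $p=p'$. ∎

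### A.2. Proof of Theorem 4.1

*Part (i).* We first show that a series satisfying (A.1) cannot admit all members of a linked set. Suppose that it does. Take two distinct members $F,F'$, and put $r=\max(q/p,\,q'/p')<1$. With $Y_0=0$, let
$$J_t=\max\{Y_s:\ 1\le s\le t,\ Y_{s-1}=0\}$$
be the largest jump from zero up to time $t$.

Consider a history $(Y_1,\dots,Y_t)$ of positive probability with $J_t=x\ge1$, attained at time $s$. Condition on the history up to time $s$, and apply the restart property and Lemma A.3 to $Y_s,Y_{s+1},\dots$. It follows that the conditional PGF of $Y_{t+1}$ given $Y_1,\dots,Y_t$ has at least $2J_t$ zeros in $|z|\le r$, counted with multiplicity.

If the PGF of a count $N$ has at least $k$ zeros in $|z|\le r$, then
$$P(N=0)\le r^k,\qquad P(N\ge k)\ge c(k,r)>0 .\tag{11}$$
The first bound is Jensen's inequality for a holomorphic function bounded by one. If the second failed, a sequence of such PGFs would converge uniformly to a PGF that is a polynomial of degree less than $k$. By Hurwitz's theorem this polynomial would have at least $k$ zeros, which is impossible.

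Let $J_\infty=\lim J_t$. On the event that $1\le J_\infty<\infty$ and the path has infinitely many zeros, the second bound in (11) gives
$$\sum_tP\big(Y_t=0,\ Y_{t+1}\ge2J_t>0\ \big|\ Y_1,\dots,Y_t\big)=\infty .$$
By Lévy's conditional Borel–Cantelli lemma, $J_t$ then at least doubles infinitely often. So this event has probability zero.

Almost surely, therefore, the path is identically zero, or it has finitely many zeros, or $J_t\to\infty$. In the last case
$$P(Y_{t+1}=0\mid Y_1,\dots,Y_t)\le r^{2J_t}\to0 ,$$
and the strong law for bounded martingale differences shows that the zeros have density zero. This contradicts (A.1).

Two distinct laws, neither of which is the residual law of the other, form a linked set. So in any admitted pair from $\mathcal L$, one law is the residual law of the other.

Finally, suppose that three distinct laws in $\mathcal L$ are admitted. Each of the three pairs is related by $R$, and each law has only one residual law. Hence they can be labelled so that $RF_i=F_{i+1}$, with indices modulo 3. Then $F_i\notin\{F_{i+1},RF_{i+1}\}$ for every $i$. The three laws form a linked set, which has been ruled out.

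*Part (ii).* Let exactly one individual arrive at each time $s=0,1,2,\dots$, with i.i.d. lifetimes $D'_s$ of law $F'$. For $t\ge1$, let $Y_t$ be the number present at time $t$, minus one. We subtract this one individual in two ways.

First, remove the newcomer at each time. Individual $s$ is then counted only if $D'_s>1$. In that case it appears at time $s+1$ and stays for $D'_s-1$ periods. So $Y$ follows (1) with i.i.d. Bernoulli($p'$) arrivals and lifetime law $RF'=F$.

Second, put $\tau_0=0$ and $\tau_{j+1}=\tau_j+D'_{\tau_j}$. At every time exactly one of the individuals $\tau_0,\tau_1,\dots$ is present, so we may remove these instead. The chain $\{\tau_j\}$ is found by inspecting only the lifetimes of its own members. Given the chain, the other lifetimes are therefore still i.i.d. with law $F'$. So $Y$ also follows (1) with lifetime law $F'$ and arrivals $\varepsilon'_s=\mathbf 1\{s\notin\{\tau_j\}\}$.

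The series is almost surely nonzero. It is dominated by the stationary ergodic version of the first representation. That version equals zero with probability $\prod_{k\ge0}(1-p'\bar F(k))$, which is positive because $p'<1$ and $F$ has finite mean. Hence (A.1) holds. ∎

### A.3. Proof of Corollary 4.2

By the restart property, $Y^+$ admits the lifetime law of any representation (1). Part (i) thus follows from Theorem 4.1.

For (ii), Lemma 3.1 determines the law of $(\varepsilon_1,\varepsilon_2,\dots)$ given $Y_0=0$. This law is absolutely continuous with respect to the unconditional one. By the ergodic theorem, its limiting block frequencies are the stationary block probabilities.

For (iii), choose $x\ge1$ with $P(Y_0=0,Y_1=x)>0$, which is possible under (A.2). Given this event, $\varepsilon_2$ is mixed Poisson, so its PGF $g$ is positive on $(-1,1)$. The conditional PGF of $Y_2$ is $(q+pz)^xg(z)$, which has exactly $x$ zeros in $(-1,1)$. By the first assertion of Lemma A.3, a second law in $\mathcal L$ would require $2x$ such zeros. ∎

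### A.4. Proof of Theorem 4.3

*The series.* For $z=(z_1,\dots,z_{m+1})$ put
$$U_j=\frac{z_j}{q-pz_{j+1}},\qquad \Lambda(z)=\frac1{q-pz_1}\sum_{k=1}^mU_1\cdots U_{k-1}(1+U_k).$$
The power series of $\Lambda$ has nonnegative coefficients. It converges when all $|z_j|<q/p$, and $q/p>1$ because $p<1/2$. For $\gamma\in(p/q,1)$ define
$$\delta=\frac{1-\gamma}{2\Lambda(1/\gamma,\dots,1/\gamma)},\qquad f(z)=\frac{\gamma}{1-2\delta\Lambda(z/\gamma)} .$$
Then $f$ is a PGF in $m+1$ variables. As $\gamma\uparrow1$, both $\delta$ and the total mean $\sum_j\partial_jf(1,\dots,1)$ tend to zero. Fix $\gamma$ such that this mean is less than one and $\delta<q$.

Let independent Poisson(1) numbers of immigrants arrive at the times $s\ge1$. Every arrival at time $s$, immigrant or not, independently triggers further arrivals at the times $s+1,\dots,s+m+1$, with joint PGF $f$. Give all individuals independent geometric lifetimes with $\bar F(k)=p^k$, and let $Y$ be the series (1).

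The family of an immigrant has finite expected size. So the stationary version of $Y$ has finite mean, and it is ergodic as a function of an i.i.d. sequence. The number of families present at a given time is Poisson with finite mean, so this version is zero with positive probability. It dominates $Y$, and (A.1) follows.

For a horizon $n$, the branching structure gives
$$\Phi=\exp\sum_{s=1}^n(c_s-1),\qquad c_s=a_sf(c_{s+1},\dots,c_{s+m+1}),\tag{12}$$
where $a_t=c_t=1$ for $t>n$.

*Change of variables.* Let $F'$ be as in the theorem; note that $q'>0$. For any lifetime law, telescoping in (2) gives
$$A_t=1-\sum_{k\ge1}\bar F(k)\,u_t\cdots u_{t+k-2}\,(1-u_{t+k-1}).$$
For the geometric law, (7) gives $A_t=q+pa_t$, and hence $u_t=a_t/(q+pa_{t+1})$. It follows that $a'_s=a_s(1+H_s)$, where
$$H_s=-\frac1{q+pa_{s+1}}\sum_{k=1}^m\big(\bar F'(k)-p^k\big)\,u_{s+1}\cdots u_{s+k-1}\,(1-u_{s+k}).$$
Expand $H_s$ as a power series in $a_{s+1},\dots,a_{s+m+1}$. Its coefficients are bounded in absolute value by those of $\delta\Lambda$.

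*Positivity.* By Section 3 we may regard all these quantities as formal power series in $a'_1,\dots,a'_n$. Let $\preceq$ and $|\cdot|$ denote the coefficientwise order and absolute value in these variables. We claim that
$$\gamma|a_t|\preceq c_t\qquad\text{for all }t\ge1 .\tag{13}$$

This is clear for $t>n$. Suppose that it holds for all $t>s$, where $s\le n$, and put
$$h=\delta\Lambda(c_{s+1}/\gamma,\dots,c_{s+m+1}/\gamma).$$
The substitution is legitimate, because each $c_t$ either has no constant term or equals $1$. The constant term of $h$ is at most $(1-\gamma)/2$, and $|H_s|\preceq h$ by the induction hypothesis. Therefore
$$(1+H_s)^{-1}=1+E\qquad\text{with}\qquad|E|\preceq \frac h{1-h}.$$
This gives $|a_s|\preceq a'_s/(1-h)$. Since $(1-2h)^{-1}$ has nonnegative coefficients,
$$c_s=\frac{\gamma a'_s(1+E)}{1-2h}\ \succeq\ \frac{\gamma a'_s}{1-2h}\Big(1-\frac h{1-h}\Big)=\frac{\gamma a'_s}{1-h}\ \succeq\ \gamma|a_s| .$$
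This proves (13).

In particular every $c_s$ has nonnegative coefficients in $a'_1,\dots,a'_n$. By (12), so does $\Phi$. Lemma 3.1 shows that $Y$ admits $F'$. ∎

### A.5. Proof of Theorem 5.1

Fix $n$. Let $\mathcal G_s$ be generated by the whole arrival sequence and by $\{Y_r\}_{r\le s}$, and put
$$Z_s=\mathbf 1\{Y_s=0\}\Big(\prod_{j=1}^nu_j^{Y_{s+j}}-\prod_{j=1}^na_j^{\varepsilon_{s+j}}\Big).$$
The lifetimes of those who arrive after time $s$ are independent of $\mathcal G_s$, so $\mathbb E[Z_s\mid\mathcal G_s]=0$. A monomial has norm one, so $\mathbb E\|Z_s\|^2\le1$. Also, $Z_s$ is $\mathcal G_{s+n}$-measurable.

Within each residue class of $s$ modulo $n$, the $Z_s$ are thus orthogonal. The Cauchy–Schwarz inequality over the $n$ classes gives
$$\mathbb E\Big\|\sum_{s=1}^{T-n}Z_s\Big\|^2\le nT .$$
The subtracted terms, summed over $s$ and divided by $T$, are a permitted choice in (4). Hence $T\,\mathbb E\,d_{T,n}(F)^2\le n$, and $\mathbb E\,S_T(F)\le\sum_nn2^{-n}=2$. The other assertions follow from Markov's inequality. ∎

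### A.6. Proof of Theorem 5.2

Put $g_n(u)=\mathbb E[u_1^{Y_1}\cdots u_n^{Y_n};\,Y_0=0]$. By the ergodic theorem and Scheffé's lemma, almost surely $\|\widehat g_{T,n}-g_n\|\to0$ for every $n$. Fix such a path.

If (6) fails, compactness gives $T_j\to\infty$ and $F_j\to F_*\in\mathcal K$ such that $d_{T_j,n}(F_j)\to0$ for every $n$. The minimizing functions in (4) then converge coefficientwise to $g_n$. By the continuity noted after (5), the expansion of $g_n$ with respect to $F_*$ has nonnegative coefficients. Lemma 3.1 shows that $Y^+$ admits $F_*$, a contradiction.

For (i), apply (6) to $\mathcal K$ minus an open neighbourhood of the admitted laws. This settles the claim for $\mathcal C_T$. Next, $g_n$ is a limit of functions permitted in (4) under $F$, so
$$d_{T,n}(F)\le\|\widehat g_{T,n}-g_n\|\to0 .\tag{14}$$
Since $d_{T,n}\le1$, dominated convergence gives $S_T(\widehat F_T)/T\le S_T(F)/T\to0$. This settles the claim for $\widehat F_T$.

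For (ii), suppose that $Y^+$ admits a geometric law $F'\in\mathcal K$. As $RF'=F'$, Theorem 4.1 gives $F=F'$ or $RF=F'$. In both cases $RF$ is geometric. The second assertion follows from Corollary 4.2(iii).

For (iii), choose $x\ge1$ with $P(Y_0=0,Y_1=x)>0$. The conditional PGF of $Y_2$ given this event is positive on $(-1,1)$. If $Y^+$ admitted a law in $\mathcal L$, this PGF would vanish at $-q/p$. ∎

### A.7. Proof of Theorem 5.3

Take $n=k+1$, and let $x$ be as in (A.3). Let $g$ and $g'$ be the minimizing functions in (4) for $F$ and $F'$. Then
$$\Delta:=\|g-g'\|\le d_{T,n}(F)+d_{T,n}(F'),$$
and $\|g-g_n\|\to0$ almost surely by (14).

Let $\varphi,\varphi',\varphi_\infty$ be the coefficients of $u_1^x$ in $g,g',g_n$. They are functions of $u_2$ and $v=(u_3,\dots,u_n)$, and they have the factors $A_2^x$, $(A'_2)^x$ and $A_2^x$, respectively. Write $\partial$ for $\partial/\partial u_2$. By the Cauchy–Schwarz inequality, any fixed derivative of a power series is bounded on a compact subset of the open polydisc by a constant times its norm.

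By (A.3),
$$\partial^x\varphi_\infty(-q/p,1,\dots,1)=x!\,p^x\,\mathbb E\big[(-q/p)^{\varepsilon_2};\,Y_0=0,\ \varepsilon_1=x\big]\ne0 .$$
This derivative is continuous for $u_2\in\mathbb D$ and $v\in[0,1]^{n-2}$. We can therefore choose a compact interval $Q\subset(-1,0)$ around $-q/p$, and a compact box $W\subset(0,1)^{n-2}$ with nonempty interior, such that

- $\partial^x\varphi_\infty$ has no zero on $Q\times W$, and
- $\zeta(v)=-q/B_3(v)$ lies in the interior of $Q$ for all $v\in W$.

For $n=2$ the variable $v$ is absent.

For large $T$ we have $|\partial^x\varphi|\ge c>0$ on $Q\times W$. For $F'$ in a small neighbourhood $V\subset\mathcal L$ of $F$, the point $\zeta'(v)=-q'/B'_3(v)$ also lies in $Q$ for all $v\in W$. Because of the factors noted above,
$$\partial^{x-1}\varphi(\zeta(v),v)=0=\partial^{x-1}\varphi'(\zeta'(v),v).$$
The mean value theorem now gives, for $v\in W$,
$$c\,|\zeta(v)-\zeta'(v)|\le|\partial^{x-1}\varphi(\zeta'(v),v)|=|\partial^{x-1}(\varphi-\varphi')(\zeta'(v),v)|\le C\Delta .$$

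Taking reciprocals, we obtain $|B_3/q-B'_3/q'|\le C\Delta$ on $W$, with a new constant. These polynomials lie in a fixed finite-dimensional space, so their coefficients also differ by at most a constant times $\Delta$.

The coefficients of $B_3/q$ are $P(D=j)/q$ for $2\le j\le k$, together with $\bar F(k)/q$. Their sum is $1/q-1$. Thus $\bar F(k)$ is the last coefficient divided by one plus the sum of all of them, which is a Lipschitz function of the nonnegative coefficients. Hence $|\bar F'(k)-\bar F(k)|\le C\Delta$.

Since $d_{T,n}\le(2^nS_T/T)^{1/2}$, the stated inequality follows. The last assertion holds because $S_T(F)=O_P(1)$ by Theorem 5.1. ∎
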